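# Mutual Impedance and the Limits of Global Optimality for Hierarchical OPF in Three-Phase Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Relieving under-voltage by curtailing loads is a convex optimal power flow (OPF) problem on a single-phase radial network. Whether its KKT points are also globally optimal in three-phase networks has been left open. In this paper, we show that mutual impedance changes the complexity of the problem. For every coupled conductor type that meets a mild angle condition, and at arbitrarily light loading, it is strongly NP-hard to decide whether any curtailment is voltage-safe. There can be exponentially many strict local minima, each arbitrarily more expensive than the global one. We determine, up to a constant, the worst-case guarantee of a KKT point: it is that of the linearized model with a safety margin. We then design a hierarchical algorithm that is exactly safe, globally optimal up to a voltage margin $\varepsilon$, and linear in the network size. Its regional controllers exchange a number of bits polynomial in $1/\varepsilon$. We prove unconditionally that polynomial growth is unavoidable, whereas polylogarithmically many bits suffice without mutual impedance.

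## Nomenclature

| Symbol | Meaning |
|---|---|
| $N$ | Number of buses other than the root. |
| $m,n$ | Nodes, i.e., pairs of a bus and one of its phases. |
| $w$ | Root voltage $(1,e^{-\mathbf i2\pi/3},e^{\mathbf i2\pi/3})$. |
| $V_n,\ v_n$ | Complex voltage and squared voltage magnitude. |
| $d_m,\ \mathcal Y_m$ | Complex load and its feasible set. |
| $\rho$ | Loading of the network. |
| $\underline v=(1-\delta)^2$ | Lower limit of the squared voltage magnitude. |
| $f^*(\varepsilon)$ | Optimal cost when the limit is raised by $\varepsilon$. |
| $\mathbb C_+$ | Closed first quadrant; $x\le y$ means $y-x\in\mathbb C_+$. |
| $\langle x,y\rangle$ | $\operatorname{Re}(x\overline y)$, the inner product on $\mathbb C=\mathbb R^2$. |

## I. Introduction

Optimal power flow (OPF) selects the least costly operating point that a network can carry safely. In distribution networks, one of its basic uses is to curtail flexible loads until every voltage is above its lower limit. Feeders with thousands of such loads are handled by distributed gradient algorithms, which can at best be expected to reach a KKT point. The value of these algorithms therefore depends on how good a KKT point is.

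For single-phase radial networks this is well understood. The second-order cone relaxation [1] is exact under mild conditions when upper voltage limits do not bind [2], and related conditions make local optima global [3], [4]; see [5] for recent certificates. For three-phase networks, a semidefinite relaxation and a linear model were developed in [6]. Exactness is known under additional restrictions on the binding constraints or the objective [7], [8]. It is also known that three-phase voltages need not be monotone in the loads [9].

Existing hardness results concern other regimes. They use meshed networks [10], fixed voltage magnitudes together with generation or line limits [11], or discrete demands [12]. On trees, discretization gives solutions that satisfy each power flow equation up to a tolerance [13], [14].

Our starting point is the hierarchical algorithm of Liang, Zhou and Zhao [15], which refines the linearized gradients of [16] by accounting for line losses. That paper analyzes convergence to a neighborhood of a KKT point. It leaves open when such a point is globally optimal in a three-phase network, and it asks for a global sub-optimality bound.

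We show that the single-phase theory does not carry over, even with continuous loads, no generation, one conductor type and arbitrarily light loading. The reason is that a loss on one phase raises the voltage of another, so a voltage limit can reward losses. The contributions are the following.

- We prove a dichotomy over conductor types. Without mutual impedance, curtailment is convex. With it, feasibility is strongly NP-hard and the cost is NP-hard to approximate within any constant factor (Theorem 1).
- We give a global sub-optimality bound for KKT points and prove that it is tight up to a constant. In the worst case, exact gradients do not improve on the order of accuracy of the linear model (Theorem 2).
- We design a linear-time hierarchical algorithm whose output is exactly safe and globally optimal up to any prescribed voltage margin (Theorem 3).
- We prove an exponential gap between the communication needed with and without mutual impedance (Theorem 4).

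Section II gives the model. Section III studies global optimality. Section IV presents the algorithm and analyzes communication. Section V checks the hypotheses on standard line data, and Section VI concludes.

## II. Modeling and Preliminaries

### A. Power Flow Model and OPF Formulation

The network is a tree whose root has voltage $w$. Each other bus has the phases of its incoming line, and these are among the phases of its parent. Line $e$ has impedance matrix $z_e$. Node $m$ carries a wye-connected constant-power load $d_m\in\mathcal Y_m$, where $\mathcal Y_m\subset\mathbb C_+$ is compact and convex.

For nodes $n,m$ of phases $\phi,\psi$, let $Z_{nm}$ be the sum of $z_e^{\phi\psi}$ over the lines common to their paths to the root, and let $w_n=w^\phi$. In phasor form, the branch flow model of [6], [15] is

$$V_n=w_n-\sum_m \frac{M_{nm}}{\overline V_m},\qquad M_{nm}=Z_{nm}\overline d_m. \tag{1}$$

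The *rating* of node $m$ is $r_m=\max_{y\in\mathcal Y_m}|y|$. Let $D_e^\psi$ be the total rating on phase $\psi$ downstream of $e$, and let $\mathbb P_j$ be the path from the root to bus $j$. The *loading* is

$$\rho=\max_{(j,\phi)}\sum_{e\in\mathbb P_j}\sum_\psi |z_e^{\phi\psi}|D_e^\psi .$$

With $\|\cdot\|$ denoting the largest absolute row sum, $\|M\|\le\rho$.

**Assumption 1.** $\rho\le 1/8$ and $0<\delta\le1/10$.

**Lemma 1.** *If $\|M\|<1/4$, then (1) has exactly one solution with all $|V_n|>1/2$, and it is real analytic in $M$. On $\|M\|\le1/6$, each $V_n$ and $v_n$ is Lipschitz with an absolute constant. If $\|M\|,\|M'\|\le1/8$, then $|V_n-w_n|\le0.15$ and*

$$|v_n(M')-v_n(M)-Dv_n(M)(M'-M)|\le 8.5\,\|M'-M\|^2. \tag{2}$$

*Proof:* See Appendix A. Existence and uniqueness of this kind are standard [17].

Write $v(d)$ for this solution. Let $f(d)=\sum_m f_m(d_m)$ be convex and differentiable, and define

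$$f^*(\varepsilon)=\min\Big\{f(d):\ d\in\mathcal Y:=\prod_m\mathcal Y_m,\ \ v_n(d)\ge\underline v+\varepsilon\ \ \forall n\Big\}, \tag{3}$$

with $\min\emptyset=\infty$. The OPF problem is (3) with $\varepsilon=0$, and its feasible points are called *safe*. A feasible point of (3) has *margin* $\varepsilon$. A safe $d^\circ$ is a *KKT point* if some $\mu\ge0$, supported on the active limits, satisfies

$$Df(d^\circ)(d-d^\circ)\ge\mu^\top Dv(d^\circ)(d-d^\circ)\qquad\forall d\in\mathcal Y. \tag{4}$$

Our lower bounds use loads that can be curtailed to 30% of a nominal value $d^{\rm nom}=p+\mathbf iq$ with $p,q>0$. The load set is either the *segment* $[0.3d^{\rm nom},d^{\rm nom}]$, which keeps the power factor constant, or the *box* $[0.3p,p]+\mathbf i[0.3q,q]$ used in [15]. *Full curtailment* sets each such load to $0.3d^{\rm nom}$.

### B. Networks Without Mutual Impedance

Call a network *uncoupled* if every $z_e$ is diagonal with entries in $\mathbb C_+$. The next lemma is essentially the single-phase theory of [1], [2].

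**Lemma 2.** *In an uncoupled network, every $v_n(d)$ is concave and nonincreasing in $d$. Hence (3) is convex and every KKT point is globally optimal.*

*Proof:* See Appendix A.

With segments or boxes, a safe point then exists exactly when full curtailment is safe.

## III. Global Optimality in Three-Phase Networks

### A. Motivation

A network is *built from* a $3\times3$ matrix $z$ if each line impedance is a positive length times the principal submatrix of $z$ on the phases of that line.

**Assumption 2.** The matrix $z$ is symmetric, its diagonal entries have positive real and imaginary parts, and the arguments of any two nonzero entries differ by less than $\pi/3$.

Such a $z$ is *coupled* if it is not diagonal. It is *fully coupled* if all its off-diagonal entries are nonzero and their arguments differ by less than $\pi/6$. Nothing is assumed about the magnitude of the coupling.

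A load $S$ on phase $\psi$, at the end of a line of small length $t$, gives

$$v^\phi=1-2t\langle\xi^{\phi\psi},S\rangle+O(t^2),\qquad \xi^{\phi\psi}:=z^{\phi\psi}w^\psi\overline{w^\phi}. \tag{5}$$

Losses on single-phase lines farther downstream add a positive multiple of $z^{\psi\psi}$ to $S$. They raise $v^\phi$ whenever $\langle\xi^{\phi\psi},z^{\psi\psi}\rangle<0$. Since losses are convex in the loads, a lower voltage limit can then push loads toward the ends of their ranges.

The next lemma shows that two limits can always be combined to reward losses while being indifferent, to first order, along an edge of the load set.

**Lemma 3.** *Let $z$ be coupled. There are a phase $\psi$, distinct phases $\chi_1,\chi_2$, numbers $\kappa_1,\kappa_2>0$ and a segment $Y$ with rational nominal value $y^1$ such that, with $\xi_j=\xi^{\chi_j\psi}$ and $\nu=-\kappa_1\xi_1-\kappa_2\xi_2$:*

1. *$\xi_1,\xi_2$ are linearly independent over $\mathbb R$, and $\langle\nu,z^{\psi\psi}\rangle>0$;*
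2. *the maximizers of $\langle\nu,\cdot\rangle$ over $Y$ form an edge $[y^0,y^1]$ with $|y^0|<|y^1|$.*

*If $z$ is fully coupled, $Y$ may instead be any box with rational nominal value.*

*Proof:* See Appendix A.

Below, "curtailable" means that the load set is a segment. For fully coupled $z$, every statement also holds with all segments replaced by boxes.

### B. Computational Hardness

**Theorem 1.** *Fix a coupled $z$ and $\delta\in(0,1/10]$, both with rational data. Consider networks built from $z$ with $\rho\le5\delta/4$.*

*(a) With fixed and curtailable loads, deciding whether a safe point exists is NP-hard, even if all numerators and denominators in the input are written in unary.*

*(b) For any constant $R\ge1$, finding a safe point of cost at most $Rf^*(0)$ is NP-hard. This holds even if all loads are curtailable, full curtailment has margin $\delta$, and $f$ is a positively weighted sum of the terms $|d_m-d_m^{\rm nom}|^2$.*

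*Proof:* See Appendix B.

Lemma 2 and Theorem 1 together classify every rational conductor type that satisfies Assumption 2. A star-shaped reduction from Subset Sum was used for OPF in [11], and forcing binary choices with a nonconvex quadratic goes back to [18]. The new step is to obtain both the binary choices and the equation from lower voltage limits alone.

### C. Sub-Optimality of KKT Points

Let $\hat v(d)=\mathbf 1+Dv(0)d$. This is the lossless linear model of [6], [16].

**Theorem 2.**

*(a) In every network, every KKT point $d^\circ$ satisfies $f(d^\circ)\le f^*(17\rho^2)$. Every minimizer of $f$ over $\{d\in\mathcal Y:\hat v(d)\ge\underline v+8.5\rho^2\}$ is safe and satisfies the same bound.*

*(b) For every coupled $z$ there is $c>0$ with the following property. For all $\delta\in(0,1/10]$ and $R\ge1$, there are arbitrarily large networks built from $z$ such that:*

- *$\rho\le5\delta/4$, all loads are curtailable, and full curtailment has margin $\delta$;*
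- *the cost is $f(d)=\sum_m|d_m-d_m^{\rm nom}|^2$;*
- *there are at least $2^{N/3}$ strict local minimizers $d^\circ$, each a KKT point, with*

$$f(d^\circ)>R\,f^*(c\rho^2)\ge R\,f^*(0).$$

*Proof:* See Appendix C.

The cost in (b) is the one used in [15]. Each $d^\circ$ is a fixed point of the unregularized primal-dual iteration with *exact* gradients. Yet another point is both far cheaper and safer by the order $\rho^2$ of the linearization error. Thus light loading, identical conductors, absence of generation, a perfectly conditioned cost and strict feasibility do not together imply global optimality.

*Remark 1.* The constructions keep all squared voltages below $1+\delta/4$. Adding an upper limit at or above that value does not affect the lower bounds.

## IV. Hierarchical OPF Algorithm With a Global Guarantee

### A. Three-Phase Hierarchical Algorithm

We combine dynamic programming, as in [13], [14], with tree contraction [19]. Tolerances imposed equation by equation can accumulate along a feeder. We prevent this by rounding each quantity relative to its own scale, on a hierarchy of logarithmic depth.

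*Preprocessing.* Pad all impedance matrices with zeros to size $3\times3$. Move the load and the limit of each node to a new leaf, joined to its bus by a line of zero impedance. Add further such lines, and empty leaves, until the root has one child and every other non-leaf bus has two. The tree still has $O(N)$ lines.

*Blocks.* A block is a set of lines with a top bus and a bottom bus. At level $0$, each line is a block. Three blocks $P,Q,R$ can be merged if the bottom of $P$ is the top of $Q$ and $R$, and the bottom of $Q$ is a leaf. The merged block $B$ has the top of $P$ and the bottom of $R$.

The blocks of each level are the edges of a binary tree. If that tree has $L\ge2$ leaves, at least $L/2$ of its vertices have a leaf child. At least $L/4$ of these have depths of equal parity, so their triples are disjoint. Merging those triples, and keeping the other blocks, gives the next level. Level $l$ therefore has $O((3/4)^lN)$ blocks.

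*States.* The state of a block consists of four vectors in $\mathbb C^3$.

| Vector | Meaning | Scale of entry $\phi$ |
|---|---|---|
| $U$ | Voltage at the top | $1$ |
| $J$ | Load current inside the block | Total phase-$\phi$ rating inside |
| $F$ | Current leaving the bottom | Total phase-$\phi$ rating below |
| $\Delta$ | Voltage drop from top to bottom | $\sum_{e,\psi}\lvert z_e^{\phi\psi}\rvert D_e^\psi$ along that path |

If the bottom is a leaf, we set $F=0$ and omit $\Delta$. For a merge, Kirchhoff's laws give

$$\begin{aligned}
&J_B=J_P+J_Q+J_R, &&\Delta_B=\Delta_P+\Delta_R,\\
&F_R=F_B, &&F_P=F_B+J_Q+J_R,\\
&U_P=U_B, &&U_Q=U_B-\Delta_P,\quad U_R=U_B-\Delta_P.
\end{aligned}\tag{6}$$

In addition, an unmerged block keeps its state, a non-leaf line at level $0$ has $\Delta=z_eF$, and the final block has $U=w$.

*Labels.* Let $h_l=c\varepsilon/(l+1)^2$ for a small absolute constant $c$. A label at level $l$ is a state in which each entry is its scale times a point of $h_l(\mathbb Z+\mathbf i\mathbb Z)$ of modulus at most $2$. A labeling is *consistent* if each relation above holds up to $3h_l$ times the scale of its left side, where $l$ is the lowest level that occurs in the relation.

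The leaf line of a node $m$ of phase $\phi$ must satisfy $|U^\phi-w^\phi|\le1/5$ and $|U^\phi|^2\ge\underline v+\varepsilon/2$. Its label costs

$$\min\big\{f_m(y):\ y\in\mathcal Y_m,\ \ |J^\phi-\overline{y/U^\phi}|\le3h_0r_m\big\}. \tag{7}$$

**Algorithm 1.**

1. Compute (7) for every admissible label of every such leaf line.
2. Going up the levels, tabulate for each block and label the least total cost of a consistent labeling of its parts.
3. Choose the best label of the final block, trace the choices down, and return the minimizers in (7).

**Theorem 3.** *If $0<\varepsilon\le1/2$ and $f^*(\varepsilon)<\infty$, then Algorithm 1 returns a safe $d$ with $f(d)\le f^*(\varepsilon)$. It uses $N\varepsilon^{-O(1)}$ arithmetic operations and two-dimensional minimizations (7).*

*Proof:* See Appendix D.

The exponent and constants are large, so this is a complexity bound rather than a practical solver. It is consistent with Theorem 1, whose instances have exponentially small margins near their optimal points.

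### B. Communication Analysis

We use the architecture of [15], [16]. There are $K$ disjoint subtrees, each consisting of a bus and all its descendants. Each is known only to its regional controller (RC). A central coordinator (CC) knows the rest and relays messages. The reduced tree, formed by the subtree roots and the unclustered buses, is public, as are the per-phase total ratings of the subtrees. Local computation is unrestricted. Costs are nonnegative and scaled so that $f\le1$.

A protocol has *accuracy* $\varepsilon\le1/2$ if, whenever $f^*(\varepsilon)<\infty$, the controllers output their own parts of a safe $d$ with $f(d)\le f^*(\varepsilon)+\varepsilon$.

**Theorem 4.** *Let $K$ be fixed.*

*(a) On uncoupled networks, $O(\log^3(1/\varepsilon))$ bits suffice for accuracy $\varepsilon$.*

*(b) On all networks, $O(\varepsilon^{-12}\log(1/\varepsilon))$ bits suffice.*

*(c) For every coupled $z$ there is $c>0$ such that the following holds for $K=2$ and $\varepsilon\le c\delta^2$. Every protocol of accuracy $\varepsilon$ on networks built from $z$ with $\rho\le5\delta/4$ needs at least $c\delta/\sqrt\varepsilon$ bits in the worst case. This includes randomized protocols with success probability $2/3$.*

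*Proof:* See Appendix E.

Part (c) needs no complexity assumption. Its networks have $O(\delta/\sqrt\varepsilon)$ buses, so the number of bits exchanged must be proportional to the number of buses.

## V. Numerical Example

Line configuration 1 of the IEEE 123-bus feeder [20] has, in ohms per mile,

$$z=\begin{bmatrix}0.4576+1.0780\mathbf i&0.1560+0.5017\mathbf i&0.1535+0.3849\mathbf i\\ 0.1560+0.5017\mathbf i&0.4666+1.0482\mathbf i&0.1580+0.4236\mathbf i\\ 0.1535+0.3849\mathbf i&0.1580+0.4236\mathbf i&0.4615+1.0651\mathbf i\end{bmatrix}.$$

All arguments lie between $65^\circ$ and $73^\circ$, so $z$ is fully coupled. Here $\xi^{ba}\approx-0.512-0.116\mathbf i$ and $\langle\xi^{ba},z^{aa}\rangle\approx-0.26|z^{aa}|^2$. A downstream loss on phase $a$ thus raises $v^b$ by about a quarter of the amount by which it lowers $v^a$. Lemma 3 holds for boxes with $\psi=a$, $(\chi_1,\chi_2)=(b,a)$, $(\kappa_1,\kappa_2)\approx(1,0.107)$ and $\nu\approx0.463$.

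The root voltage $1.05$ p.u. and lower limit $0.95$ p.u. of [15] correspond to $\delta=2/21$. Our lower bounds therefore apply to this conductor, this limit and the load boxes of [15]. They are worst-case statements and do not assert that the test feeder itself has spurious minima.

## VI. Conclusion

Mutual impedance turns under-voltage curtailment from a convex problem into an NP-hard one at arbitrarily light loading. The difficulty appears at the scale of the linearization error. Above that scale the linear model suffices. Below it, KKT points carry no approximation guarantee, and hierarchical control needs communication polynomial in the inverse accuracy. The exact exponent in Theorem 4, and how often spurious minima occur on real feeders, remain open.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $r=\|M\|$. Two solutions with all moduli above $1/2$ satisfy $\|V-V'\|_\infty\le4r\|V-V'\|_\infty$, so they coincide.

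With $V_n=w_n(1-X_n)$, equation (1) reads
$$X_n=\sum_m \frac{\overline w_nw_mM_{nm}}{1-\overline X_m}.$$
Solve it degree by degree in $M$. The term of degree $k$ comes from a real $k$-linear map. By induction, the norm of this map is at most the coefficient of $r^k$ in $\Gamma(r)=(1-\sqrt{1-4r})/2$, because $\Gamma=r/(1-\Gamma)$ obeys the same recursion.

The series therefore converges for $r<1/4$, with $|X_n|\le\Gamma(r)<1/2$. Likewise, the series of $v_n$ is majorized by that of $(1+\Gamma)^2$. Termwise differentiation bounds the derivatives of $V_n$ and $v_n$ by those of the majorants. At $r=1/8$ we have $\Gamma<0.1465$, $\Gamma'=\sqrt2$ and $\Gamma''=4\sqrt2$. Hence $((1+\Gamma)^2)''<17$, which gives (2). ∎

*Proof of Lemma 2.* The phases separate, so consider one. For a bus $j$ with parent $i$ and incoming impedance $z_j$, impose $v_0=1$, $v_j>1/4$ and

$$S_j\ge d_j+\sum_{k\text{ child of }j}(S_k+z_k\ell_k),\quad v_j\le v_i-2\langle z_j,S_j\rangle-|z_j|^2\ell_j,\quad \ell_j\ge\frac{|S_j|^2}{v_j}. \tag{8}$$

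This system is convex in $(d,S,\ell,v)$. With equalities it is the branch flow model in receiving-end form, which on a tree is equivalent to (1) [1].

Take any solution $(S',\ell',v')$ of (8). Starting from $\ell=0$, repeatedly compute $S$, $v$ and a new $\ell$ from the three equalities. Since $d_j,z_j\in\mathbb C_+$, induction shows that $S$ and $\ell$ increase and $v$ decreases, with $S\le S'$, $\ell\le\ell'$ and $v\ge v'$. The limit is a power flow solution with $v\ge v'>1/4$. By Lemma 1 it is $v(d)$.

Thus $v(d)$ is the largest $v$ allowed by (8), so it is concave. It is nonincreasing because decreasing $d$ preserves (8). ∎

*Proof of Lemma 3.* Let $\theta_{\phi\psi}=\arg z^{\phi\psi}$. Choose $z^{\phi\psi}\ne0$ with $w^\psi\overline{w^\phi}=e^{\mathbf i2\pi/3}$. The angle between $\xi^{\phi\psi}$ and $z^{\psi\psi}$ is $2\pi/3+\theta_{\phi\psi}-\theta_{\psi\psi}$. The angle between $\xi^{\psi\phi}$ and $z^{\phi\phi}$ is $2\pi/3+\theta_{\phi\phi}-\theta_{\phi\psi}$. Both are less than $\pi$ and their sum exceeds $\pi$, so one is obtuse. Exchanging the phases if necessary, assume it is the first.

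Take $(\chi_1,\chi_2)=(\phi,\psi)$, so that $\xi_2=z^{\psi\psi}$. Put $\nu(\kappa)=-\xi_1-\kappa\xi_2$ and $\kappa^*=-\langle\xi_1,\xi_2\rangle/|\xi_2|^2>0$. Then $\langle\nu(\kappa),\xi_2\rangle>0$ for $\kappa<\kappa^*$, and $\nu(\kappa^*)$ is nonzero and orthogonal to $\xi_2$. The direction of $\nu(\kappa)$ turns strictly with $\kappa$. So, for some $\kappa$ slightly below $\kappa^*$, it is orthogonal to a rational $y^1$ in the open first quadrant. Take $y^0=0.3y^1$.

If $z$ is fully coupled, take $\psi=a$. The three vectors $\xi^{\phi a}$ cut the plane into sectors of angle less than $\pi$. The vector $\xi^{aa}$ lies in the open first quadrant, and the angle between the other two exceeds $\pi/2$. Hence at least one of $-1$ and $-\mathbf i$ is interior to a sector. Call it $-\nu$, and let $\xi_1,\xi_2$ bound that sector. Then $\nu\in\{1,\mathbf i\}$, and both properties hold for every box. ∎

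## Appendix B: Proof of Theorem 1

Fix the data of Lemma 3 and write $\zeta=z^{\psi\psi}$ and $\zeta_j=z^{\chi_j\chi_j}$. Constants $c,C>0$ and those in $O(\cdot)$ depend only on these data. Set $t=c_0\delta$, where $c_0$ is a rational constant small enough for the estimates below.

### 1) The feeder

A three-phase trunk of length $t$ joins the root to an unloaded hub. Two kinds of single-phase lines leave the hub.

- *Lateral* $h$ is on phase $\psi$. It has length $\lambda_ht/\omega_h$ and load $\omega_hy_h$ with $y_h\in Y$. Here $\lambda_h\in[1,2]$, $\omega_h>0$ and $\sum_h\omega_h\le1$.
- *Monitor* $j\in\{1,2\}$ is on phase $\chi_j$. It has length $\beta_j$, with $\beta_j|\zeta_j|^2\in[\delta/2,9\delta/8]$, and load $u_j$ of nominal value $\zeta_j+O(t)$. Its squared end voltage is $e_j$. Unless stated otherwise, $u_j=\zeta_j$.

Then $\rho\le9\delta/8+O(t)\le6\delta/5$. Except at the monitor ends, the rows of $M$ have absolute sum $O(t)$. Those nodes have $v_n=1+O(t)$ and hence margin at least $\delta$. By the hub rows of (1) and Lemma 1, the hub voltages have derivatives $O(t)$ in $\beta$ and $u$.

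Consider a single-phase line with impedance $Z$, load $y$, and squared voltages $x$ at its start and $e$ at its end. It draws the power $y+Z|y|^2/e$, and

$$x=e+2\langle Z,y\rangle+|Z|^2|y|^2/e. \tag{9}$$

Since $|Zy|\le1/8$ and $e>0.7$, this defines $e$ smoothly, with $1\le\partial e/\partial x\le2$.

Let $x_\phi$ be the squared hub voltages. The weight $\omega_h$ cancels in (9), so the laterals draw in total $S=\sum_h\omega_h\sigma_h(y_h,x_\psi)$. The function $\sigma_h$ depends on $h$ only through $\lambda_h$, and

$$\sigma_h(y,x)=y+\lambda_ht\zeta|y|^2+O(t^2),\qquad \partial_x\sigma_h=O(t) \tag{10}$$

for $x=1+O(t)$. The remainder in (10) is $O(t^2)$ together with its first two derivatives in $y$.

The hub voltages solve the two-bus problem whose loads are $S$ and the powers drawn by the monitors. Those powers are Lipschitz in the hub voltages and act back on them with gain $O(t)$, so they can be eliminated by contraction. For fixed $\beta$ and $u$, this makes $x_\phi$ and $e_j$ smooth functions of $S$ on a fixed disc containing all attainable values. By (5) and (9), on this disc,

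$$\nabla_Sx_\phi=O(t),\qquad \nabla_Se_j=-2t\alpha_j(\xi_j+O(t)), \tag{11}$$

where $\alpha_j\in[1,2]$ is the value of $\partial e_j/\partial x$ at $x=1$.

*Calibration.* For given lateral loads, we can choose $\beta$ so that $e_1=e_2=\underline v$. Indeed, with $u_j=\zeta_j$, equation (9) becomes $\sqrt{x_{\chi_j}}=\sqrt{e_j}+\beta_j|\zeta_j|^2/\sqrt{e_j}$. The requirement is therefore

$$\beta_j|\zeta_j|^2=(1-\delta)\big(\sqrt{x_{\chi_j}}-1+\delta\big). \tag{12}$$

The right side is $(1-\delta)\delta+O(t)$ and is $O(t)$-Lipschitz in $\beta$. So (12) is a contraction on the allowed range and has a solution. From (9) we also obtain

$$\partial e_j/\partial\beta_j\le-c,\qquad \partial e_j/\partial\beta_{3-j}=O(t). \tag{13}$$

If the monitors are fully curtailed, then $\sqrt{e_j}\ge1-0.3\delta/0.85-O(t)\ge1-0.4\delta$. This gives margin at least $\delta$.

### 2) Two lower limits enforce a subset sum

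Let all $\lambda_h=1$, put $A=\sum_h\omega_h$, and fix $B\in(0,A)$. Calibrate $\beta$ on the auxiliary feeder with two laterals: one of weight $B$ at $y^1$ and one of weight $A-B$ at $y^0$. Let $S^\circ$ and $x^\circ$ be its values of $S$ and $x_\psi$.

**Lemma 4.** *Suppose $e_1,e_2\ge\underline v-s$ with $s\ge0$. Then the set $\mathcal H=\{h:|y_h-y^1|<|y_h-y^0|\}$ satisfies $|\sum_{h\in\mathcal H}\omega_h-B|\le Cs/t^2$.*

*Proof:* Put $\Delta=S-S^\circ$ and $p_j=-\langle\xi_j,\Delta\rangle$. By (11), $p_j\ge-C(s/t+t|\Delta|)$, and therefore $p_j\ge|p_j|-2C(s/t+t|\Delta|)$. Since $\xi_1,\xi_2$ are independent and $t$ is small,

$$\langle\nu,\Delta\rangle=\kappa_1p_1+\kappa_2p_2\ge c|\Delta|-Cs/t. \tag{14}$$

Write $\sigma(y)=\sigma_h(y,x^\circ)$. Let $\nu_t=\nu+O(t)$ be the component of $\nu$ orthogonal to $\sigma(y^1)-\sigma(y^0)$. Define
$$H(y)=\langle\nu_t,\sigma(y)-\sigma(y^0)\rangle,\qquad \pi(y)=\min(|y-y^0|,|y-y^1|).$$

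The function $H$ vanishes at $y^0$ and $y^1$. By (10) and $\langle\nu,\zeta\rangle>0$, its second derivative along the edge is at least $ct$. So $H\le-ct\pi$ on the edge. If $Y$ is a box and $y'$ is the projection of $y$ onto the edge, then $\nabla H=\nu+O(t)$ gives $H(y)\le H(y')-c|y-y'|$. Hence $H\le-ct\pi$ on all of $Y$.

By (10) and (11),
$$S=\sum_h\omega_h\sigma(y_h)+O(t^2|\Delta|),\qquad S^\circ=(A-B)\sigma(y^0)+B\sigma(y^1).$$
With $\Pi=\sum_h\omega_h\pi(y_h)$, it follows that $\langle\nu_t,\Delta\rangle\le-ct\Pi+Ct^2|\Delta|$. Combined with (14), this gives $|\Delta|+t\Pi\le Cs/t$.

Finally, replace each $y_h$ by its nearer endpoint in the expression for $S$. We obtain
$$\Big|\sum_{h\in\mathcal H}\omega_h-B\Big|\,|\sigma(y^1)-\sigma(y^0)|\le C(|\Delta|+\Pi)\le Cs/t^2.\qquad∎$$

Now suppose that $B$ and all $\omega_h$ are multiples of $1/W$. Take $s=c_1t^2/W$ with $c_1$ so small that the bound in Lemma 4 is below $1/W$. Shorten each monitor by an amount in $[c_2s,2c_2s]$, with $c_2$ small. The resulting feeder has two properties.

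- **(P1)** If some subset of the weights sums to $B$, there is a point with margin $c\delta^2/W$.
- **(P2)** At every safe point, the weights in $\mathcal H$ sum to $B$.

For (P1), put the subset at $y^1$ and the rest at $y^0$. Before shortening, this reproduces the voltages of the auxiliary feeder, and (13) then gives the margin. For (P2), shortening changes the voltages by at most $s/2$ by Lemma 1, so Lemma 4 applies. For the same reason, both properties survive any further change of $M$ of norm at most $c_3s$, with $c_3$ small.

### 3) The reductions

*(a)* Subset Sum is NP-complete for positive rational weights and target whose numerators and denominators are given in unary [21]. Divide the data by an integer so that $A\le1$, discard the trivial case $B\ge A$, and let $W$ be the product of the denominators. Then $\log W$ is polynomial in the input size. With fixed monitor loads, (P1) and (P2) show that a safe point exists exactly when the instance is solvable.

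The calibrated lengths can be computed to $O(\log W)$ bits in polynomial time, by iterating the contractions (1) and (12). All other data have polynomially bounded numerators and denominators. It remains to give the monitor lengths this property.

Let $p_1,\dots,p_k$ be the first $k=O(\log W)$ primes, with product exceeding $4/(c_2s)$. Choose an integer $L=O(k)$ with $L\beta_j>2k+2$. The allowed interval for a shortened length contains a multiple $\beta'$ of $1/(Lp_1\cdots p_k)$. The Chinese remainder theorem gives
$$L\beta'=n_0+\sum_i n_i/p_i$$
with integers $0\le n_i<p_i$ and $0<n_0=O(k)$. Replace the monitor by lines in series of lengths $n_0/L$ and $n_i/(Lp_i)$, omitting zeros. The new buses are unloaded. Their voltage magnitudes lie between those at the two ends, so their limits are redundant.

*(b)* Make the monitor loads curtailable with nominal values $\zeta_j$, and take
$$f=\sum_h\omega_h^2|y_h-y^1|^2+\Lambda\sum_j|u_j-\zeta_j|^2.$$
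Full curtailment has margin $\delta$. If the instance is solvable, then $f^*(0)\le C$ by (P1). Any point of cost at most $Rf^*(0)$ then has $|u_j-\zeta_j|\le\sqrt{RC/\Lambda}$. For a suitable $\Lambda$ of polynomial bit length, this changes $M$ by at most $c_3s$. By (P2), rounding such a safe point produces a subset with sum $B$, which can be checked. ∎

## Appendix C: Proof of Theorem 2

*(a)* Two points of $\mathcal Y_m\subset\mathbb C_+$ differ by at most $\sqrt2\,r_m$. If $d$ has margin $17\rho^2$, then (2) gives
$$v(d^\circ)+Dv(d^\circ)(d-d^\circ)\ge\underline v.$$
Hence $\mu^\top Dv(d^\circ)(d-d^\circ)\ge0$. By (4) and convexity, $f(d)\ge f(d^\circ)$. The second claim follows from $|v_n-\hat v_n|\le8.5\rho^2$, which is (2) at $M=0$.

*(b)* Use the feeder of Appendix B with a small constant $\theta>0$, chosen before $c_0$, and four laterals:
$$(\omega_h,\lambda_h,y_h^\circ)=(\tfrac13,1,y^1),\ \ (\tfrac16,1,y^0),\ \ (\tfrac16,1+\theta,y^1),\ \ (\tfrac13,1+\theta,y^0).$$
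Calibrate $\beta$ at these loads. Let $d^\circ$ denote this point, with $u_j=\zeta_j$, and let $S^\circ$ be its value of $S$.

**Step 1: a distant point has a better margin.** Interchange $y^0$ and $y^1$ on all four laterals. This leaves $\sum_h\omega_hy_h$ unchanged. By (10), $S$ changes by $t\eta\zeta+O(t^2)$, where
$$\eta=\theta(|y^1|^2-|y^0|^2)/6>0.$$

Define $\Delta^*$ by $\langle\xi_j,\Delta^*\rangle=-\eta\langle\nu,\zeta\rangle/(\kappa_1+\kappa_2)$ for $j=1,2$. Then $\Delta^*-\eta\zeta$ is orthogonal to $\nu$, so it equals $r(y^1-y^0)$ for some real $r$. Add $2tr(y^1-y^0)$ to the $y_h$ now at $y^0$ if $r\ge0$, and to those now at $y^1$ otherwise. The loads stay on the edge, and $S=S^\circ+t\Delta^*+O(t^2)$. By (11), the resulting point $d'$ satisfies

$$e_1,e_2\ge\underline v+ct^2. \tag{15}$$

**Step 2: the laterals are locked at $d^\circ$.** Vary the $y_h$ at $d^\circ$. By (10) and (11), $dS=(I+O(t^2))\sum_h\omega_hD_y\sigma_h\,dy_h$. Therefore
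$$de_j=-2t\alpha_j\Big\langle\xi_j',\sum_h\omega_hD_y\sigma_h\,dy_h\Big\rangle,\qquad \xi_j'=\xi_j+O(t).$$

Choose $m_1,m_2$ such that
$$-\sum_jm_j\alpha_j\xi_j'=\nu-t\langle\nu,\zeta\rangle(y^0+y^1).$$
Then $m_j\alpha_j=\kappa_j+O(t)>0$. For $G=m_1e_1+m_2e_2$ we get $\nabla_{y_h}G=2t\omega_hq_h$, where
$$q_h=\nu+t\langle\nu,\zeta\rangle(2\lambda_hy_h^\circ-y^0-y^1)+O(t^2).$$

If $y$ is the endpoint of the edge other than $y_h^\circ$, then
$$\langle q_h,y-y_h^\circ\rangle=-t\langle\nu,\zeta\rangle\big(|y^1-y^0|^2+O(\theta)\big)+O(t^2)<0.$$
If $y$ is a vertex off the edge, this quantity is $\langle\nu,y-y_h^\circ\rangle+O(t)<0$. Hence

$$\langle q_h,y-y_h^\circ\rangle<0\qquad\forall y\in Y\setminus\{y_h^\circ\}. \tag{16}$$

**Step 3: nominal loads of the monitors.** By (9), $g_j:=-\nabla_{u_j}G$ is a positive multiple of $\zeta_j$ of size $\Theta(\delta)$, plus $O(t)$. In the case of segments, replace $g_j$ by its projection onto $\mathbb R\zeta_j$. In both cases $g_j$ lies in the open first quadrant.

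Give monitor $j$ the nominal load $\zeta_j+\mu g_j/2$, where $\mu>0$ is a small constant chosen after $c_0$. Then $\zeta_j$ is in the relative interior of its load set. The Lagrangian $f-\mu G$ is stationary in $u$ along that set at $d^\circ$. Its Hessian in $u$ is $2I-O(\mu)$, which is positive definite. Also $f(d^\circ)\ge c\mu^2\delta^2$.

At $d'$, raise both monitors to their nominal loads. This changes $e_j$ by $O(\mu\delta^2)$. For small $\mu$, (15) shows that the new point $d''$ has margin $c\delta^2$. Its monitors incur no cost.

**Step 4: splitting the laterals.** Replace each lateral by identical copies of weight $1/(6k)$ with the same total weight. At the points above, all voltages are unchanged. By symmetry, the gradient of $G$ in the variable $y$ of one copy is $2tq_h/(6k)$. The gradient of $f$ in that variable is $O(k^{-2})$.

For large $k$, (16) thus shows that $f-\mu G$ has a positive derivative in every nonzero feasible direction of the lateral loads. So $d^\circ$ is a KKT point with multipliers $\mu m_j$, and its critical directions involve only $u$. The Hessian of the Lagrangian is positive on those directions. By the second-order sufficient condition [22, Thm. 12.6], $d^\circ$ is a strict local minimizer.

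We have $f^*(c\delta^2)\le f(d'')=O(1/k)$, while $f(d^\circ)\ge c\mu^2\delta^2$. The ratio exceeds $R$ for large $k$, and $\delta\ge4\rho/5$. Permuting laterals of equal length gives $\binom{3k}{k}^2\ge9^k$ such points. Since $N=6k+3$, this is at least $2^{N/3}$. ∎

## Appendix D: Proof of Theorem 3

*Cost.* Take an optimizer of (3) and round the true state of every block to the nearest label. By Lemma 1, each true entry is at most $1.2$ times its scale. So rounding at level $l$ changes it by at most $h_l$ times its scale.

In the relations for $J$, $F$ and $\Delta$, the scales on the right add up to the scale on the left. In those for $U$, they add up to at most $1+\rho$. The rounded labeling is therefore consistent. For small $c$ it meets the leaf conditions, and the optimizer is feasible in (7). The dynamic program thus returns a cost of at most $f^*(\varepsilon)$.

*Safety.* Take any consistent labeling of finite cost. Let $d_m$ be the minimizers in (7), and let $\widetilde V_m$ be the entry $U^\phi$ at the leaf of node $m$. Draw the currents $\overline{d_m/\widetilde V_m}$ from the linear circuit. The states that result satisfy all the relations exactly. We compare the labels with these states, measuring errors relative to the scales.

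Let $E$ bound the sum of the tolerances along any chain from a line to the final block, including both end conditions. Since $\sum_l(l+1)^{-2}<2$, we have $E=O(c\varepsilon)$, independently of $N$. Additivity of the scales gives, in order:

1. by upward induction, the error of $J$ is at most $E$;
2. by downward induction, the error of $F$ is at most $2E$;
3. by upward induction from $\Delta=z_eF$, the error of $\Delta$ is at most $3E$.

The value of $U$ at a leaf is obtained from $w$ by subtracting drops $\Delta_P$ over disjoint pieces of its path to the root. Their scales sum to at most $\rho$. Its error is thus at most $E+3E\rho\le2E$. In other words, $\widetilde V$ satisfies (1) with residual at most $2E$.

On $\{\|V-w\|_\infty\le1/5\}$, the right side of (1) is a contraction with constant $\rho/0.8^2<1/5$. Hence $\|\widetilde V-V(d)\|_\infty\le2.5E$, and $v_n(d)\ge\underline v+\varepsilon/2-6E\ge\underline v$ for small $c$.

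*Time.* A block at level $l$ has $O(h_l^{-24})$ labels, and a merge involves four blocks. The total work is $\sum_lO((3/4)^lNh_l^{-96})=O(N\varepsilon^{-96})$. ∎

## Appendix E: Proof of Theorem 4

*(a)* We use cutting planes, following the idea of [23]. For each subtree and each phase of its root, introduce a squared voltage $x$ and a power $T$. Measure $T$ in units of the corresponding total rating $D$, and omit it if $D=0$. Add cost allowances $\gamma_0,\dots,\gamma_K$. These variables form a point of $\mathbb R^q$ with $q\le10K+1$. Given a budget $b$, each controller accepts a convex set of points:

- RC $k$ accepts if (8) has a solution on its subtree with feasible loads, cost at most $\gamma_k$, all voltages at least $\underline v$, root voltage at most $x$, and root power at most $T$.
- The CC accepts if $\sum_k\gamma_k\le b$ and (8) has such a solution on the reduced tree, with cost at most $\gamma_0$, in which each subtree root has voltage at least $x$ and a load in $\mathbb C_+$ of at least $T$.

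At a point accepted by all, the solutions combine into a solution of (8) on the whole network, using the CC's values at the subtree roots. By the proof of Lemma 2, its loads are safe. Their cost is at most $b$.

Suppose $b\ge f^*(\varepsilon)+\varepsilon/2$, and put $s=c\varepsilon$. Take an optimizer of (3), multiply its loads in the subtrees by $1+s$, and add the load $sD(1+\mathbf i)$ at each subtree root. By Lemma 1, the margin remains at least $\varepsilon/2$. Let $(x,T)$ be the resulting root values.

With adequate allowances, the CC accepts all smaller values. The three inequalities in (8) are homogeneous, so each RC may remove the added load and divide its solution by $1+s$. It therefore accepts all $x'\ge x/(1+s)$ and $T'\ge T-sD(1+\mathbf i)$. The allowances have total slack $\varepsilon/2$. Hence the common accepted set contains a point of a public grid $\mathcal G\subset[-2,2]^q$ with spacing $\Theta(\varepsilon)$.

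Maintain a set of candidates, initially $\mathcal G$. By the centerpoint theorem [24], there is a point such that every closed half-space containing it contains at least a fraction $1/(q+1)$ of the candidates. If all controllers accept this point, stop. Otherwise, one of them separates it from its accepted grid points by such a half-space. It announces the grid points in that half-space, and these are discarded.

Half-spaces cut out only $|\mathcal G|^{O(q)}$ subsets of $\mathcal G$, so each message has $O(\log(1/\varepsilon))$ bits. No commonly accepted grid point is ever discarded, and the process ends within $O(\log(1/\varepsilon))$ rounds. Bisection over budgets that are multiples of $\varepsilon/2$ completes the protocol.

*(b)* Each RC runs the upward pass of Algorithm 1 until its subtree is one block. It then relabels that block with mesh $h_0$ and tolerance $3h_0$. The resulting table is indexed by $(U,J)$ and has $O(\varepsilon^{-12})$ entries. The RC sends it with costs rounded up to multiples of $\varepsilon/K$.

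The CC treats these blocks as leaves at level $0$, finishes the computation, and returns one label to each RC. This changes $E$ in Appendix D by a constant factor and adds at most $\varepsilon$ to the cost.

*(c)* Deciding whether two privately held sets $X_1,X_2\subset\{1,\dots,k\}$ intersect requires $\Omega(k)$ bits, even with randomization and error probability $1/3$ [25].

RC 1 forms the integers $4k+i$ for $i\in X_1$, and RC 2 forms $4k-i$ for $i\in X_2$. Each adds one more integer that brings its total to $14k^2$. The added integers exceed $8k$. Among the others, one alone is less than $8k$, three exceed $8k$, and two from the same RC cannot sum to $8k$. So some subset sums to $8k$ exactly when $X_1\cap X_2\ne\emptyset$.

Divide by $W=28k^2$ and build the feeder of Appendix B with $B=8k/W$. Give the trunk and the fixed monitors to the CC. Attach each RC's laterals to its own bus, joined to the hub by a phase-$\psi$ line short enough to preserve (P1), (P2) and $\rho\le5\delta/4$. The public data and the CC's data depend on $k$ but not on $X_1,X_2$.

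Choose $k=\lfloor c\delta/\sqrt\varepsilon\rfloor$ so that the margin in (P1) is at least $\varepsilon$. Run the protocol with any admissible cost, stopping it at its worst-case number of bits. Each RC rounds its output as in Lemma 4 and sends the sum of its selected integers, using $O(\log k)$ bits. They report an intersection exactly when the total is $8k$.

For disjoint sets this never happens. For intersecting sets it happens with probability at least $2/3$, by (P1) and (P2). The protocol must therefore use $\Omega(k)-O(\log k)$ bits, which is $\Omega(\delta/\sqrt\varepsilon)$ when $\varepsilon\le c\delta^2$. ∎
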